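\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\HM}{\mathsf{HM}}
\DeclareMathOperator{\AI}{\mathsf{AI}}

\title{Combinatorial Afriat Inequalities:\\ A Proof by a Closed-Form Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Generalized Axiom of Revealed Preference (GARP) decides whether finitely many
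consumer choices can be explained by a utility function. \citet{HeHu} show that it is
equivalent to the feasibility of the Afriat inequalities for any matrix with the sign
pattern of the data. Their proof uses orthant hulls, hypersums of sign vectors,
hyperplane separation, and graph potentials. We prove the same theorem by writing down
a solution. If $r_i$ counts the observations revealed preferred to observation $i$,
then the multipliers $\lambda_i=K^{r_i}$ and the levels $\phi_i=-\eps\lambda_i$ are
feasible for two explicit constants $\eps$ and $K$. The verification takes one line for
each of the three signs that a matrix entry can have. It needs neither a duality theorem
nor the recursive choice of levels and multipliers found in earlier elementary proofs of
Afriat's theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

A consumer's purchases can be observed, but her preferences cannot. Revealed preference
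theory asks which records of purchases could have come from maximizing a utility
function. For finite data, the answer of \citet{Afriat} has two equivalent forms. One is
a condition on cycles, now called GARP after \citet{Varian82}. The other is the
feasibility of a linear system in utility levels $\bphi$ and multipliers $\blambda$. In
their study of the index of \citet{HM}, \citet{HeHu} prove that the coefficients of this
system can be replaced by arbitrary numbers with the same signs, and they derive a
compact mixed-integer formulation from this fact.

In both theorems, the difficulty is to pass from GARP to a solution of the system. One
group of proofs relies on duality, in the form of linear programming
\citep{Diewert,FST}, the minimax theorem \citep{Geanakoplos}, or separation
\citep{Beggs,HeHu}. A second group chooses multipliers that exclude negative cycles and
then obtains the levels as graph potentials \citep{TV,FY}. A third builds levels and
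multipliers together, stage by stage \citep{Varian82,FST,DLQ}. The simplest proof that
we know, and the closest to ours, is that of \citet{DLQ}, who credit \citet{Quah}. It
ranks the observations and then runs two interlocking recursions, a minimum for $\bphi$
and a maximum for $\blambda$; see Appendix~\ref{app:DLQ}. Arguments of this kind use only
the cycle condition on the matrix, as \citet{FM} exploit. They therefore also yield the
theorem of He and Hu, and they are the benchmark for a simpler proof.

The recursions arise because the two sets of unknowns constrain each other. A larger
multiplier pushes later levels down, and a lower level calls for a larger multiplier.
This leads us to ask:
\begin{equation}\label{eq:question}
\text{\itshape Can one explicit vector supply both the levels and the multipliers?}
\end{equation}
It can. Set $\bphi=-\eps\blambda$ for a small $\eps>0$. Every inequality with a positive
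coefficient then holds for all positive $\blambda$. The other inequalities only ask
$\blambda$ to grow fast enough along revealed preference, which the powers of a large
constant do (Proposition~\ref{prop:formula}).

Our contribution is this substitution and the resulting formula, which we have not seen
elsewhere. Several related ideas are old. Multipliers that grow rapidly along the
revealed preference order appear in the negative-cycle proofs cited above. The test for
homothetic utility \citep{Varian83} also ties levels to multipliers, with expenditure as
the factor; that tie restricts the data, whereas a small negative factor does not.
Exponential transformations are a classical way to obtain concavity \citep{Avriel}.
Finally, the ranking in Lemma~\ref{lem:rank} and the arguments for the necessity of GARP
are standard, and the lower-envelope utility is Afriat's. We prove every fact that we
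use.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} proves the theorem
of He and Hu and their potential-based corollary. Section~\ref{sec:growth}, which is not
needed for either proof, shows that the exponential size of our multipliers cannot be
avoided in general.

\section{Preliminaries}\label{sec:prelim}

Write $[n]:=\{1,\ldots,n\}$, and let $\mathbf 1$ be the all-ones vector. A
\emph{consumption dataset} $D=\{(\p^i,\q^i)\}_{i\in[n]}$ lists prices
$\p^i\in\R^m_{>0}$ and chosen bundles $\q^i\in\R^m_{\ge0}$. Its \emph{revealed
preference matrix} $\A=(a_{ij})$ has entries
\[
a_{ij}:=\langle\p^i,\q^j-\q^i\rangle ,
\]
so that $a_{ij}\le0$ exactly when $\q^j$ lies in the budget of observation $i$. A
function $u$ is \emph{strictly increasing} if $u(\q')>u(\q)$ whenever $\q'\ge\q$ and
$\q'\ne\q$.

\begin{definition}[Rationalizability]
The dataset $D$ is \emph{rationalizable} if some strictly increasing
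$u:\R^m_{\ge0}\to\R$ satisfies $u(\q)\le u(\q^i)$ for all $i\in[n]$ and all
$\q\in\R^m_{\ge0}$ with $\langle\p^i,\q-\q^i\rangle\le0$.
\end{definition}

The Houtman--Maks index $\HM(D)$ is the largest fraction of the observations that form a
rationalizable dataset. Thus $\HM(D)=1$ means that $D$ itself is rationalizable.

Let $\B=(b_{ij})$ be any real $n\times n$ matrix. A \emph{chain} from $i$ to $j$ is a
sequence of indices $i=i_0,i_1,\ldots,i_L=j$ with $b_{i_{k-1}i_k}\le0$ for
$k=1,\ldots,L$. Indices may repeat, and $L=0$ is allowed. The chain is \emph{closed} if
$i=j$.

\begin{definition}[GARP]
The matrix $\B$ is \emph{cyclically consistent} if all entries $b_{i_{k-1}i_k}$ along
every closed chain are zero. The dataset $D$ satisfies \emph{GARP} if $\A$ is cyclically
consistent.
\end{definition}

Cyclical consistency depends only on the matrix $\sign(\B)$ of entrywise signs. The
\emph{Afriat system} $\AI(\B)$ asks for $\bphi,\blambda\in\R^n$ such that
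\[
\blambda\ge\mathbf 1
\qquad\text{and}\qquad
\phi_i-\phi_j+\lambda_i b_{ij}\ge0\quad\text{for all } i,j\in[n].
\]

\section{Combinatorial Afriat Inequalities in Closed Form}\label{sec:main}

We prove the following two statements, which are Theorem~2 and Corollary~1 of
\citet{HeHu}. The case $\B=\A$ of the first is Afriat's theorem, which we do not assume.

\begin{theorem}[He and Hu]\label{thm:main}
Let $D$ be a consumption dataset with revealed preference matrix $\A$. For every
$\B\in\R^{n\times n}$ with $\sign(\B)=\sign(\A)$, these conditions are equivalent:
\begin{enumerate}
\item $\HM(D)=1$;\label{c1}
\item $D$ satisfies GARP;\label{c2}
\item $\AI(\B)$ is feasible.\label{c3}
\end{enumerate}
\end{theorem}

\begin{corollary}[He and Hu]\label{cor:potential}
Let $\tilde a_{ij}$ equal $\frac{n}{n+1}$, $0$, or $-\frac1{n+1}$ according as $a_{ij}$
is positive, zero, or negative. Then $\HM(D)=1$ exactly when some $\bphi\in\R^n$
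satisfies $\phi_j-\phi_i\le\tilde a_{ij}$ for all $i,j\in[n]$.
\end{corollary}

The passage from Condition~\ref{c2} to Condition~\ref{c3} has two steps:
Section~\ref{sec:rank} attaches a count to each index, and Section~\ref{sec:formula}
exponentiates it. Sections~\ref{sec:proof} and~\ref{sec:potential} then deduce the
theorem and the corollary.

\subsection{Ranking Observations via Counting}\label{sec:rank}

Given $\B$, define
\[
r_j:=\bigl|\{k\in[n] : \text{there is a chain from $k$ to $j$}\}\bigr|.
\]
The index $j$ is itself counted, so $1\le r_j\le n$.

\begin{lemma}\label{lem:rank}
Let $\B$ be cyclically consistent. If $b_{ij}\le0$, then $r_j\ge r_i$. If $b_{ij}<0$,
then $r_j\ge r_i+1$.
\end{lemma}

\begin{proof}
If $b_{ij}\le0$, appending $j$ to a chain that ends at $i$ gives a chain that ends at
$j$. So every index counted by $r_i$ is counted by $r_j$. If $b_{ij}<0$, then moreover
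$j$ is counted by $r_j$ but not by $r_i$, since appending $j$ to a chain from $j$ to $i$
would give a closed chain with a negative entry.
\end{proof}

\subsection{From Ranks to Afriat Inequalities}\label{sec:formula}

Choose $\eps>0$ such that every positive entry of $\B$ is at least $\eps$. Then choose
$K\ge1$ such that $K\ge1-b_{ij}/\eps$ for all $i,j$. Both choices are possible because
$\B$ has finitely many entries. The next result answers Question~\eqref{eq:question}.

\begin{proposition}\label{prop:formula}
If $\B$ is cyclically consistent, then $\AI(\B)$ is solved by
\begin{equation}\label{eq:formula}
\lambda_i:=K^{r_i},\qquad \phi_i:=-\eps K^{r_i}\qquad\text{for } i\in[n].
\end{equation}
\end{proposition}

\begin{proof}
We have $\blambda\ge\mathbf 1$ since $K\ge1$. After division by $\eps K^{r_i}$, the
inequality $\phi_i-\phi_j+\lambda_ib_{ij}\ge0$ reads
$1-b_{ij}/\eps\le K^{r_j-r_i}$. It holds in each of the three cases:
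\[
\begin{array}{lrcccl}
\text{if } b_{ij}>0, \qquad & 1-b_{ij}/\eps & \le & 0 & <   & K^{r_j-r_i};\\[3pt]
\text{if } b_{ij}=0,        & 1-b_{ij}/\eps & =   & 1 & \le & K^{r_j-r_i};\\[3pt]
\text{if } b_{ij}<0,        & 1-b_{ij}/\eps & \le & K & \le & K^{r_j-r_i}.
\end{array}
\]
The inequalities on the left come from the choice of $\eps$ and $K$, and the last two on
the right come from Lemma~\ref{lem:rank}.
\end{proof}

\subsection{Proof of the Combinatorial Characterization}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Condition~\ref{c2} implies Condition~\ref{c3}.} The matrix $\B$ has the same signs
as $\A$, so it is cyclically consistent and Proposition~\ref{prop:formula} applies.

\smallskip
\emph{Condition~\ref{c2} implies Condition~\ref{c1}.} Let $(\bphi,\blambda)$ be the
solution of $\AI(\A)$ given by Proposition~\ref{prop:formula}, and put
\[
u(\q):=\min_{i\in[n]}\bigl\{\phi_i+\lambda_i\langle\p^i,\q-\q^i\rangle\bigr\}.
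\]
This function is strictly increasing, because each of its finitely many affine pieces
is. If $\langle\p^j,\q-\q^j\rangle\le0$, then the $j$th piece and the system $\AI(\A)$
give, in turn,
\[
u(\q)\le\phi_j\le\min_{i\in[n]}\{\phi_i+\lambda_ia_{ij}\}=u(\q^j).
\]
Hence $D$ is rationalizable.

\smallskip
\emph{Each of Conditions~\ref{c1} and~\ref{c3} implies Condition~\ref{c2}.} It suffices
to find numbers $v_1,\ldots,v_n$ such that
\begin{equation}\label{eq:ordinal}
a_{ij}\le0\ \Longrightarrow\ v_j\le v_i
\qquad\text{and}\qquad
a_{ij}<0\ \Longrightarrow\ v_j<v_i .
\end{equation}
Indeed, such numbers are nonincreasing, and hence constant, along a closed chain, so no
entry along it is negative.

Under Condition~\ref{c3}, take $v_i:=\phi_i$. Then $v_j-v_i\le\lambda_ib_{ij}$, and the
right side has the sign of $a_{ij}$, which gives~\eqref{eq:ordinal}. Under
Condition~\ref{c1}, take $v_i:=u(\q^i)$ for a rationalizing $u$. The first implication
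holds by the definition of rationalizability. If $a_{ij}<0$, then
$\q^j+\delta\mathbf 1$ lies in the budget of observation $i$ for small $\delta>0$, and so
$v_j<u(\q^j+\delta\mathbf 1)\le v_i$.
\end{proof}

\subsection{Proof of the Characterization by Potentials}\label{sec:potential}

The counts themselves serve as potentials, so no theorem on negative cycles is needed.

\begin{proof}[Proof of Corollary~\ref{cor:potential}]
If $\HM(D)=1$, then $\A$ is cyclically consistent by Theorem~\ref{thm:main}. Put
$\phi_i:=-r_i/(n+1)$, so that $\phi_j-\phi_i=(r_i-r_j)/(n+1)$. The numerator is always
less than $n$. By Lemma~\ref{lem:rank}, it is at most $0$ if $a_{ij}=0$ and at most $-1$
if $a_{ij}<0$. Hence $\phi_j-\phi_i\le\tilde a_{ij}$. Conversely, if $\bphi$ satisfies
these inequalities, then $(\bphi,\mathbf 1)$ solves $\AI(\B)$ for $\B=(\tilde a_{ij})$,
and Theorem~\ref{thm:main} gives $\HM(D)=1$.
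\end{proof}

\section{Growth of the Multipliers}\label{sec:growth}

Since $1\le r_i\le n$, dividing both vectors in~\eqref{eq:formula} by $K$ gives a
solution with $1\le\lambda_i\le K^{n-1}$. In the generality of Theorem~\ref{thm:main},
this bound is nearly the best possible.

\begin{proposition}\label{prop:growth}
Let $n\ge2$ and $K>1$. Define $\B$ by $b_{ij}=1-K$ for $i<j$, $b_{ii}=0$, and $b_{ij}=1$
for $i>j$. Then $\B$ has the sign pattern of a rationalizable dataset, and every solution
of $\AI(\B)$ has $\lambda_n\ge(1-1/K)\,K^{n-1}$.
\end{proposition}

\begin{proof}
Take one good, with $p^i=1$ and $q^i=n+1-i$. This dataset is rationalized by $u(q)=q$,
and $a_{ij}=i-j$ has the sign of $b_{ij}$. Let $(\bphi,\blambda)$ solve $\AI(\B)$, and put
$s_j:=\lambda_1+\cdots+\lambda_j$. For $j\ge2$, the inequalities for the pair $(j,1)$ and
for the pairs $(i,i+1)$ give
\[
\lambda_j\ge\phi_1-\phi_j=\sum_{i<j}(\phi_i-\phi_{i+1})\ge(K-1)s_{j-1}.
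\]
Thus $s_j\ge Ks_{j-1}$. As $s_1\ge1$, we get $s_{n-1}\ge K^{n-2}$ and
$\lambda_n\ge(K-1)K^{n-2}$.
\end{proof}

For this matrix, Proposition~\ref{prop:formula} applies with $\eps=1$ and the same $K$.
The bound $K^{n-1}$ is therefore within a factor of two of optimal whenever $K\ge2$.

\section{Conclusion}\label{sec:conclusion}

Whenever the Afriat inequalities are feasible, they have a solution in which the levels
are a negative multiple of the multipliers, and the multipliers are powers of one
constant. This proves the theorem of He and Hu, and with it Afriat's theorem, by direct
substitution. The formula also shows why feasibility depends only on signs: the signs
determine the exponents $r_i$, while the magnitudes affect only the constants $\eps$
and $K$.

\begin{thebibliography}{99}\small

\bibitem[Afriat(1967)]{Afriat}
Afriat SN (1967) The construction of utility functions from expenditure data.
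\emph{International Economic Review} 8(1):67--77.

\bibitem[Avriel(1972)]{Avriel}
Avriel M (1972) $r$-convex functions. \emph{Mathematical Programming} 2:309--323.

\bibitem[Beggs(2021)]{Beggs}
Beggs A (2021) Afriat and arbitrage. \emph{Economic Theory Bulletin} 9:167--176.

\bibitem[Diewert(1973)]{Diewert}
Diewert WE (1973) Afriat and revealed preference theory.
\emph{Review of Economic Studies} 40(3):419--425.

\bibitem[Dziewulski et~al.(2024)]{DLQ}
Dziewulski P, Lanier J, Quah JK-H (2024) Revealed preference and revealed preference
cycles: A survey. arXiv:2405.08459.

\bibitem[Forges and Minelli(2009)]{FM}
Forges F, Minelli E (2009) Afriat's theorem for general budget sets.
\emph{Journal of Economic Theory} 144(1):135--145.

\bibitem[Fostel et~al.(2004)]{FST}
Fostel A, Scarf HE, Todd MJ (2004) Two new proofs of Afriat's theorem.
\emph{Economic Theory} 24(1):211--219.

\bibitem[Fujishige and Yang(2012)]{FY}
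Fujishige S, Yang Z (2012) On revealed preference and indivisibilities.
\emph{Modern Economy} 3(6):752--758.

\bibitem[Geanakoplos(2013)]{Geanakoplos}
Geanakoplos J (2013) Afriat from MaxMin. Cowles Foundation Discussion Paper 1904.

\bibitem[He and Hu(2026)]{HeHu}
He T, Hu R (2026) Revisiting the Houtman--Maks index: Combinatorial Afriat inequalities
and compact formulations. arXiv:2611.40754.

\bibitem[Houtman and Maks(1985)]{HM}
Houtman M, Maks JAH (1985) Determining all maximal data subsets consistent with revealed
preference. \emph{Kwantitatieve Methoden} 6(19):89--104.

\bibitem[Quah(2014)]{Quah}
Quah JK-H (2014) A test for weakly separable preferences. Discussion paper, Department of
Economics, University of Oxford.

\bibitem[Teo and Vohra(2003)]{TV}
Teo CP, Vohra RV (2003) Afriat's theorem and negative cycles. Discussion Paper 1377,
Northwestern University.

\bibitem[Varian(1982)]{Varian82}
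Varian HR (1982) The nonparametric approach to demand analysis.
\emph{Econometrica} 50(4):945--973.

\bibitem[Varian(1983)]{Varian83}
Varian HR (1983) Non-parametric tests of consumer behaviour.
\emph{Review of Economic Studies} 50(1):99--110.

\end{thebibliography}

\appendix

\section{The Closest Earlier Proof}\label{app:DLQ}

For comparison, we restate the construction of \citet[Section~2.1]{DLQ} in our notation.
They form the transitive closure of revealed preference, pass to its strict part, and let
$h_i$ be the length of a longest path to $i$ in that strict order. After sorting the
observations by $h_i$, they define
\begin{align*}
\phi_i&:=\min\Bigl(\{0\}\cup
  \bigl\{\phi_j+\lambda_ja_{jk} : h_j<h_i,\ h_k=h_i\bigr\}\Bigr),\\
\lambda_i&:=\max\Bigl(\{1\}\cup
  \bigl\{(\phi_j-\phi_i)/a_{ij} : h_j<h_i\bigr\}\Bigr).
\end{align*}
They check that each number depends only on numbers already defined and that the
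denominators are positive. They then verify the inequalities in three cases, according to
how $h_i$ compares with $h_j$.

Their proof and ours both start with a ranking and end with three cases. The saving lies
in between. Formula~\eqref{eq:formula} replaces the sorting, the two recursions, and the
argument that the recursions are well defined. In place of $2n$ successively determined
numbers, we choose two constants. The recursion does have a numerical advantage: it adapts
to the individual entries, so it can return much smaller multipliers on a given dataset.

\end{document}
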